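# A short proof of the detection boundary for two-point Cauchy mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider testing whether $m$ independent observations are standard Cauchy, against the alternative that each is shifted by $\mu=m^r$ with probability $\varepsilon=m^{-\gamma}$, where $0<\gamma<1$ and $r>0$ are known. The main theorem of Jiang (2021) places the detectable region above the line $r=\gamma-1/2$. We prove it by completing a square and applying Jensen's inequality, with no approximation and no division into cases.

The one integral that we evaluate also shows that the smallest sum of the two error probabilities tends to zero above the line and to one below it. As a by-product, the expected number of alternatives deleted by Jiang's randomised filter is $o(m\varepsilon)$ whenever $r>\gamma/2$.

**Keywords:** Cauchy mixture, detection boundary, filtering, heavy-tailed distribution, Kullback–Leibler divergence.

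## 1 Introduction

This paper concerns the first question in a multiple testing study, namely whether the sample contains any non-null effect. We begin with the answer for Cauchy noise.

### 1.1 Background

When non-null effects become rarer, they must become larger to remain detectable. For Gaussian noise this trade-off is described by the detection boundary of Ingster (1997) and Donoho and Jin (2004). For Cauchy noise, with a fraction $m^{-\gamma}$ of effects of size $m^r$, Theorem 3.4.10 of Jiang (2021) states that the mixture is asymptotically detectable in the region

$$
\Big\{0<\gamma<\tfrac12,\ 0<r<1\Big\}\ \cup\ \Big\{\tfrac12\le\gamma<1,\ \gamma-\tfrac12<r<1\Big\}. \tag{1.1}
$$

There, detectability means that $m$ times the symmetrised Kullback–Leibler (KL) divergence tends to infinity. The thesis also describes the boundary through the probabilities of type I and type II error. We prove both versions, together with their converses.

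### 1.2 Outline

Section 2 reviews the existing arguments. Section 3.1 fixes the notation, and **Section 3.2 contains the whole proof of Jiang's theorem**. Section 3.3 adds the error probabilities and the converse. Section 4 gives the application to filtering, and Section 5 concludes.

## 2 Detection for heavy-tailed mixture models

### 2.1 Existing approaches

**Jiang's piecewise approximation.** Jiang (2021) replaces the log-likelihood ratio by two different expansions, switching between them at the roots of a quadratic. The argument has two parameter regimes. In the second, the integral is cut into three ranges, which are handled by explicit antiderivatives and a further approximation. The remainders are not bounded.

**Arias-Castro and Ying's scan test.** The shortest earlier argument known to us is that of Arias-Castro and Ying (2019). They obtained the same boundary before the thesis, for general power-law tails and $1/2<\gamma<1$. They count the observations in a window at $\mu$ and prove a criterion for separating two binomial laws (their Lemma 1). They turn it into two conditions on the window (Proposition 4) and check these by tail asymptotics (Proposition 7). To reach Jiang's statement by this route, one must also cover $\gamma\le1/2$ and pass from error probabilities to the KL divergence. A converse valid for all tests needs a separate calculation.

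**Nielsen and Okamura's closed form.** Nielsen and Okamura (2021) used complex analysis to compute exactly the KL divergence from a Cauchy density to a two-component Cauchy mixture; see also Nielsen (2021, equation (3)). The theorem can be extracted from the asymptotics of their formula, but the work then lies in evaluating a logarithmic integral.

### 2.2 Motivation and innovation

Our observation is that no logarithm needs to be integrated or expanded, and no test needs to be constructed. Once the factor $\varepsilon$ is taken out of the divergence, Jensen's inequality moves the logarithm outside the integral and still gives the exact boundary. What remains inside is a multiple of a Cauchy density.

The ingredients have earlier sources. The overlap integral $S$ below appears in Hill (1963), in the Fisher information for a mixing proportion. Nielsen (2019) used the fact that weighted harmonic means preserve the Cauchy scale family. The case $\varepsilon=1/2$ of Lemma 3.2.1 is equivalent to the triangular divergence formula of Nielsen and Okamura (2021, Section 2.4.2), and the same square root occurs in their mixture formula. Section 3.3 uses Le Cam's inequalities for the Hellinger affinity (see Tsybakov, 2009, Chapter 2), as do Cai and Wu (2014) for general sparse mixtures. Everything we need from these sources is proved below.

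## 3 Testing the global null hypothesis

### 3.1 Problem set-up

For $0<\varepsilon<1$ and $\mu>0$, put

$$
f_0(x)=\frac1{\pi(1+x^2)},\qquad f_1(x)=f_0(x-\mu),\qquad f=(1-\varepsilon)f_0+\varepsilon f_1 .
$$

Given $X_1,\dots,X_m$, we test

$$
H_0^{(m)}:X_i\overset{\text{i.i.d.}}{\sim}f_0\qquad\text{against}\qquad H_1^{(m)}:X_i\overset{\text{i.i.d.}}{\sim}f. \tag{3.1}
$$

Limits are taken as $m\to\infty$ under the calibration

$$
\varepsilon=m^{-\gamma},\qquad \mu=m^r,\qquad 0<\gamma<1,\quad r>0. \tag{3.2}
$$

Write $E_0$ and $E_1$ for expectations under the two *components* $f_0$ and $f_1$, and let $L=f/f_0$. For fixed $\varepsilon$ and $\mu$, the function $L$ is bounded away from zero and infinity, so all the expectations below are finite.

**Definition 3.1.1** (Jiang, 2021, Definitions 3.4.2 and 3.4.8). The KL distance is

$$
\mathrm{KLD}=\int f_0\log\frac{f_0}{f}+\int f\log\frac{f}{f_0}=\int(f-f_0)\log L .
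$$

Problem (3.1) is *asymptotically detectable* if $m\,\mathrm{KLD}\to\infty$.

### 3.2 Detection by the KL distance

**Lemma 3.2.1** (Overlap). *Let $0<\varepsilon<1$, $\mu>0$ and $v=\varepsilon(1-\varepsilon)\mu^2$. Then*

$$
S:=\int\frac{f_0f_1}{f}=\frac1{\sqrt{1+v}} .
$$

*Proof.* Completing the square gives

$$
\frac{f}{f_0f_1}=\frac{1-\varepsilon}{f_1}+\frac{\varepsilon}{f_0}
=\pi\big[1+(1-\varepsilon)(x-\mu)^2+\varepsilon x^2\big]
=\pi\big[1+v+(x-(1-\varepsilon)\mu)^2\big].
$$

Now use $\int_{\mathbb R}(a+y^2)^{-1}\,dy=\pi/\sqrt a$ with $a=1+v$. ∎

**Theorem 3.2.2** (Detectable region). *For all $0<\varepsilon<1$ and $\mu>0$,*

$$
\mathrm{KLD}\ \ge\ \frac{\varepsilon}{2}\log\big(1+\varepsilon(1-\varepsilon)\mu^2\big). \tag{3.3}
$$

*Under (3.2), problem (3.1) is therefore asymptotically detectable whenever $r>\gamma-1/2$, and in particular throughout the region (1.1).*

*Proof.* We have $f-f_0=\varepsilon(f_1-f_0)$, $E_1[1/L]=S$ and $E_0[L]=1$. By Jensen's inequality,

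$$
\frac{\mathrm{KLD}}{\varepsilon}
=-E_1\Big[\log\frac1L\Big]-E_0[\log L]
\ \ge\ -\log S-\log 1=\frac12\log(1+v),
$$

which is (3.3). Since $\log(1+v)\ge\frac12\min(1,v)$, the calibration (3.2) gives

$$
m\,\mathrm{KLD}\ \ge\ \frac{1-\varepsilon}{4}\,\min\big(m^{1-\gamma},\,m^{1-2\gamma+2r}\big).
$$

Both exponents are positive and $\varepsilon\to0$, so the right-hand side tends to infinity. ∎

This completes the proof of Jiang's theorem.

### 3.3 Error probabilities and the non-detectable region

Let $p$ and $q$ be the joint densities of the sample under $H_0^{(m)}$ and $H_1^{(m)}$. A test with critical function $\phi$ has error sum $\int(\phi p+(1-\phi)q)$. The smallest possible value is

$$
R_m=\int\min(p,q),
$$

attained by the likelihood ratio test that rejects when $q>p$. Lemma 3.2.1 bounds $R_m$ from both sides.

**Theorem 3.3.1** (Finite-sample bounds). *Let $0<\varepsilon\le1/2$, $\mu>0$ and $\lambda=\min(\varepsilon,\varepsilon^2\mu^2)$. For every $m\ge1$,*

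$$
1-\sqrt{1-e^{-4m\lambda}}\ \le\ R_m\ \le\ e^{-m\lambda/48}. \tag{3.4}
$$

*Moreover,*

$$
\mathrm{KLD}\le\frac{\varepsilon^2\mu^2}{2(1-\varepsilon)} . \tag{3.5}
$$

*Proof.* Put $\chi=\int(f-f_0)^2/f=\int f_0^2/f-1$. Integrating the identity $(1-\varepsilon)f_0^2/f+\varepsilon f_0f_1/f=f_0$ gives

$$
\chi=\frac{\varepsilon}{1-\varepsilon}(1-S).
$$

By Lemma 3.2.1, $\frac{v}{2(1+v)}\le1-S\le\min(1,\frac v2)$. Hence

$$
\frac\lambda4\le\frac{\varepsilon^2\mu^2}{2(1+\varepsilon\mu^2)}\le\chi\le\min\Big(2\varepsilon,\frac{\varepsilon^2\mu^2}{2}\Big)\le2\lambda. \tag{3.6}
$$

The Hellinger affinity $\rho=\int\sqrt{ff_0}$ satisfies

$$
2(1-\rho)=\int\frac{(f-f_0)^2}{(\sqrt f+\sqrt{f_0})^2}.
$$

Since $f_0\le2f$, the denominator lies between $f$ and $6f$. Thus $\lambda/48\le1-\rho\le\lambda\le1/2$, and so $e^{-2\lambda}\le\rho\le e^{-\lambda/48}$.

By independence, $\int\sqrt{pq}=\rho^m$. The inequality $\min(p,q)\le\sqrt{pq}$ and the Cauchy–Schwarz inequality give

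$$
R_m^2\le\rho^{2m}\le\int\min(p,q)\int\max(p,q)=1-(1-R_m)^2 ,
$$

and (3.4) follows.

For (3.5), note that (3.6) gives $\int(f_1-f_0)^2/f=\chi/\varepsilon^2\le\mu^2/2$ for every $\varepsilon\le1/2$. Letting $\varepsilon\downarrow0$ with $\mu$ fixed, Fatou's lemma gives $\int(f_1-f_0)^2/f_0\le\mu^2/2$. The mean value theorem for the logarithm and the bound $f\ge(1-\varepsilon)f_0$ now yield

$$
\mathrm{KLD}\le\int\frac{(f-f_0)^2}{\min(f,f_0)}
\le\frac{\varepsilon^2}{1-\varepsilon}\int\frac{(f_1-f_0)^2}{f_0}
\le\frac{\varepsilon^2\mu^2}{2(1-\varepsilon)}. \qquad∎
$$

**Corollary 3.3.2** (Detection boundary). *Under (3.2), the following hold.*

i) *If $r>\gamma-1/2$, then $m\,\mathrm{KLD}\to\infty$ and $R_m\to0$.*

ii) *If $r<\gamma-1/2$, then $m\,\mathrm{KLD}\to0$ and $R_m\to1$.*

iii) *If $r=\gamma-1/2$, then $m\,\mathrm{KLD}\to1/2$ and $R_m$ stays bounded away from $0$ and $1$.*

*Proof.* In the three cases, both $m\varepsilon^2\mu^2=m^{1-2\gamma+2r}$ and $m\lambda$ tend to $\infty$, $0$ and $1$ respectively. Apply Theorems 3.2.2 and 3.3.1. In the third case $v\to0$, so the bounds (3.3) and (3.5) are both asymptotic to $1/(2m)$. ∎

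**Remark.** The two notions of detectability can differ outside the calibration (3.2). For $\varepsilon=1/m$ and $\mu=m$, inequality (3.3) gives $m\,\mathrm{KLD}\ge\frac12\log m$, while $m\lambda=1$ keeps $R_m$ away from zero. This is why we bound $R_m$ directly instead of inferring its behaviour from the divergence.

## 4 Preserving individual alternatives

The overlap also controls the randomised filter of Jiang (2021, Section 4.3.3). This filter divides $[0,1]$ into $n\le m$ bins of equal length and deletes one randomly chosen $p$-value from each non-empty bin. The $p$-value of $X_i$ is $\int_{X_i}^\infty f_0$.

Suppose that each observation is, independently, an alternative drawn from $f_1$ with probability $\varepsilon$, and otherwise a null drawn from $f_0$. Let $\mathrm{FE}$ be the set of deleted alternatives.

**Theorem 4.1** (Randomised filtering). *For $0<\varepsilon<1$, $\mu>0$ and $1\le n\le m$,*

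$$
E|\mathrm{FE}|\le n\varepsilon S+2 .
$$

*Under (3.2), it follows that $E|\mathrm{FE}|/(m\varepsilon)\to0$ whenever $r>\gamma/2$.*

*Proof.* The bins correspond to intervals $D_1,\dots,D_n$ that partition $\mathbb R$, with $\int_{D_j}f_0=1/n$. Given the observations and the filter's choices, $X_i$ is an alternative with probability $w(X_i)$, where $w=\varepsilon f_1/f$.

The function $w$ is a non-constant ratio of quadratics with values in $[0,1]$. It takes each value at most twice, so its total variation is at most $2$. Since each bin loses at most one observation,

$$
E|\mathrm{FE}|\le\sum_{j=1}^n\sup_{D_j}w\le\sum_{j=1}^n\inf_{D_j}w+2\le n\int wf_0+2=n\varepsilon S+2 .
$$

Under (3.2) we have $m\varepsilon\to\infty$, and Lemma 3.2.1 gives $S\to0$ when $r>\gamma/2$. ∎

**Remark.** Here $m\varepsilon$ is the expected number of alternatives. The corresponding result in the thesis, Theorem 4.3.1, assumes $r>1-\gamma/2$, which is more restrictive because $\gamma<1$.

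## 5 Conclusions

Jiang's detection theorem follows from two facts: $\mathrm{KLD}\ge-\varepsilon\log S$, and $S=(1+\varepsilon(1-\varepsilon)\mu^2)^{-1/2}$. The first is Jensen's inequality and does not use the form of the densities. The second holds because the reciprocal of a Cauchy density is a quadratic.

The same value of $S$ gives the error probabilities, the converse and the bound for the randomised filter. Our test uses the values of $\varepsilon$ and $\mu$. For unknown parameters and other power-law tails, we refer to the scan tests of Arias-Castro and Ying (2019).
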